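# Global and 1-Step Superlinear Convergence of a Shifted Reduced Space BFGS Barrier Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the reduced space BFGS barrier algorithm of Wächter and Biegler so that its local rate is 1-step rather than 2-step Q-superlinear. Each late iteration needs one evaluation of the constraints and first derivatives, and the cross term of the Hessian of the Lagrangian is never approximated. The main device is a small shift of the reduced gradient along the previous step. For smooth data and smooth basis matrices, the KKT error tends to zero if each call of a line search safeguard has bounded iterates and penalty parameters. If in addition one limit point satisfies linear independence and the second order sufficient condition, the whole sequence converges to it 1-step Q-superlinearly. This holds for a fixed barrier problem and for the nonlinear program itself, without strict complementarity or a positive definite reduced Hessian.

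## 1 Introduction

We study quasi-Newton interior point methods for the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\qquad x^{(i)}\ge 0\ \ (i\in\mathcal I), \tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$, and for its barrier problems

$$\min\ \varphi_\mu(x):=f(x)-\mu\sum_{i\in\mathcal I}\ln x^{(i)}\quad\text{s.t.}\quad c(x)=0. \tag{1.2}$$

Wächter and Biegler [15] solve (1.2), for fixed $\mu>0$, with a method that stores one BFGS matrix of order $n-m$. Their main result [15, Corollaries 6.1, 6.2] is 2-step Q-superlinear convergence. It assumes that the iterates converge, that full steps are accepted, and that the reduced Hessian of the Lagrangian of (1.1) is positive definite at the limit. The last condition can fail even near a nondegenerate solution with active bounds.

We show that the primal-dual iterates $z_k=(x_k,v_k)$ of a modified algorithm eventually satisfy

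$$\|z_{k+1}-z_*\|\le q_k\|x_k-x_*\|,\qquad \sum_k q_k^2<\infty. \tag{1.3}$$

This holds for (1.2), and also for (1.1) with $\mu\to0$. Apart from smoothness, we assume that a line search safeguard terminates whenever it is called, and that some limit point $x_*$ satisfies linear independence and the second order sufficient condition. The three hypotheses of [15] listed above are not needed, nor is strict complementarity.

To our knowledge, every earlier reduced Hessian method with a 1-step rate uses additional evaluations or stores an approximation of the cross term (see Section 2.1). The late iterations of our method do neither.

Section 2 develops the algorithm and relates it to earlier work. Section 3 treats global convergence, and Section 4 analyzes one iteration near a solution. Section 5 shows that the whole sequence converges with full steps. Section 6 proves (1.3) and shows by an example that the shift cannot be omitted.

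Norms are Euclidean. We assume throughout that, on an open set $\Omega$,

- $f$ and $c$ have locally Lipschitz second derivatives, and $A(x):=\nabla c(x)$ has full column rank;
- locally Lipschitz matrices $Y(x)$ and $Z(x)$ are given, with $A^TZ=0$ and $[Y\ Z]$ square and nonsingular.

Dual vectors lie in $\mathbb R^n$ and vanish outside $\mathcal I$. A point $z=(x,v)$ is *interior* if $x\in\Omega$ and $x^{(i)},v^{(i)}>0$ for $i\in\mathcal I$. The vector $b(x)$ has components $1/x^{(i)}$ on $\mathcal I$ and zero elsewhere.

## 2 The Algorithm

### 2.1 The Search Directions

Fix a target $\mu_*\ge0$. The value $\mu_*=0$ selects (1.1), and a positive value selects (1.2). The KKT conditions are

$$R(z):=Z(x)^T(\nabla f(x)-v)=0,\quad c(x)=0,\quad x^{(i)}v^{(i)}=\mu_*,\quad x^{(i)},v^{(i)}\ge0\ \ (i\in\mathcal I). \tag{2.1}$$

Let $z$ be an interior iterate with error measure $t>0$, as defined in Section 2.2. Set

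$$a^{(i)}:=\begin{cases}\max\{v^{(i)},1\}&\text{if } i\in\mathcal I\text{ and }x^{(i)}\le\sqrt t,\\ v^{(i)}&\text{otherwise,}\end{cases}$$

$$\Sigma:=\operatorname{diag}(a^{(i)}b^{(i)}),\qquad T:=Z^T\min\{\Sigma,\theta I\}Z,$$

where $\theta\ge0$ and the minimum is taken entrywise. The direction $d=(d^x,d^v)$, with $d^x=Yp_Y+Zp_Z$, solves

$$(B-T)p_Z-Z^Td^v=-R(z)+\zeta u, \tag{2.2a}$$

$$A^Td^x=-c, \tag{2.2b}$$

$$a^{(i)}d^{x,(i)}+x^{(i)}d^{v,(i)}=\mu-a^{(i)}x^{(i)}\qquad(i\in\mathcal I). \tag{2.2c}$$

Here $B$ is a positive definite BFGS matrix and $\zeta u$ is the *shift*. Elimination gives $p_Y=-(A^TY)^{-1}c$ and

$$Hp_Z=-Z^T(\nabla\varphi_\mu+a-v)-w+\zeta u,$$

where $H:=B-T+Z^T\Sigma Z\succeq B$ and $w:=Z^T\Sigma Yp_Y$. For $a=v$ and $\theta=\zeta=0$ this is the direction of [15].

The test $x^{(i)}\le\sqrt t$ is the active set identification of Facchinei, Fischer and Kanzow [7]. Changing the scaling at degenerate indices goes back to Heinkenschloss, Ulbrich and Ulbrich [10], who treat Newton's method with simple bounds. The term $T$ acts as an augmentation of the Lagrangian, as in Byrd, Tapia and Zhang [6].

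System (2.2) omits the cross term $Z^T\nabla^2_{xx}\mathcal L\,Yp_Y$, where $\mathcal L$ is the Lagrangian. Nocedal and Overton [12] proved a 2-step rate for such methods, and Byrd [3] and Yuan [17] showed that the 1-step rate can fail. It can be recovered with a second constraint evaluation in each iteration [4], with a secant matrix of size $(n-m)\times n$ [12], or with finite differences [2].

Superlinearly convergent quasi-Newton interior point methods are known in the full space: under strict complementarity [16], and for strongly convex problems with fixed $\mu$ [1].

### 2.2 An Error Measure and a Safeguard

Progress is measured by

$$t(z):=\max\left\{\|R(z)\|,\ \|c(x)\|^{2/3},\ \max_{i\in\mathcal I}\frac{|x^{(i)}v^{(i)}-\mu_*|}{\min\{1,\max\{x^{(i)},v^{(i)}\}\}}\right\}.$$

The exponent $2/3$ makes the omitted cross term $O(t^{3/2})$. For $\mu_*=0$, the $i$th quotient is at least $\min\{x^{(i)},v^{(i)}\}$.

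The *safeguard* starts at an interior point with error $\bar t$ and returns an interior point with error at most $\bar t/2$. Any method that does this may be used. To be specific, we take the line search of [15] with a frozen matrix.

Put $\bar\mu=\mu_*$ if $\mu_*>0$, and $\bar\mu=\min\{1,\bar t^{\,2}/16\}$ otherwise. Directions solve (2.2) with $B=I$, $a=v$, $\theta=\zeta=0$ and $\mu=\bar\mu$. The merit function [1, 15] is

$$\phi_\nu(z):=\varphi_{\bar\mu}(x)+\sum_{i\in\mathcal I}\left(x^{(i)}v^{(i)}-\bar\mu\ln(x^{(i)}v^{(i)})\right)+\nu\|c(x)\|,$$

and it is $+\infty$ at points that are not interior. The penalty parameter starts at $\nu=1$. It is kept if

$$\nu\|c\|\ge\nabla\varphi_{\bar\mu}^TYp_Y-w^Tp_Z+\|c\|, \tag{2.3}$$

and is otherwise raised to one plus the least value that satisfies (2.3). The step length is halved, starting from $1$, until $\phi_\nu(z+\alpha d)\le\phi_\nu(z)+\frac14\alpha D\phi_\nu(z;d)$. The safeguard stops as soon as $t\le\bar t/2$.

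### 2.3 The BFGS Update and the Shift

For a trial point $\hat x_k=x_k+\alpha_kd_k^x$ we use the pair

$$s_k:=\alpha_kp_Z,\qquad y_k:=R(\hat x_k,v_k)-R(x_k,v_k)+T_ks_k. \tag{2.4}$$

The corresponding vector in [15, (2.20)] omits $v_k$. This makes no difference if $Z(x)^Tv$ is independent of $x$, but in general the term is needed. For example, take $f=(x^{(1)})^2/2$, $c=x^{(2)}-1-(x^{(1)})^2$, $\mathcal I=\{2\}$, $Z=(1,2x^{(1)})^T$ and $0<\mu<1/2$. The vector of [15] then equals $s_k$, while the reduced Hessian at the solution $(0,1)$ is $1-2\mu$.

Write $t_k:=t(z_k)$, with $t_{-2}=t_{-1}=t_0$, and choose

$$\eta_k:=t_{k-2}^{1/5},\qquad \zeta_k:=\eta_kt_k,\qquad \mu_k:=\max\{\mu_*,\zeta_k\}. \tag{2.5}$$

Let $s_j$, $j<k$, be the latest step used in a BFGS update. We set $u_k=\pm s_j/\|s_j\|$, or take any unit vector if there is no such step. The sign is chosen so that

$$u_k^TZ_k^Tb(x_k)\ge0. \tag{2.6}$$

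The reason for the shift is as follows. The 1-step rate can fail after a step that happens to reduce the tangential error quadratically, because the cross term then dominates. We exclude such steps.

If $G$ is the matrix that $B_k$ approximates, the new reduced gradient is about $\zeta_ku_k+(G-B_k)s_k$. The second term is unknown. However, $B_k$ is symmetric and satisfies the secant equation along $u_k$, so this term is almost orthogonal to $u_k$ and cannot cancel the first.

When a bound is active at the solution, $\mu_k$ keeps the error from below in the same way. A barrier parameter that is large compared with the squared error is familiar from Newton methods [8], where it keeps full steps interior.

### 2.4 Description of the Algorithm

Iterations are grouped into *runs*, during which $\theta$ is constant. Runs are grouped into *cycles*, and cycle $l$ tries $\theta=0,1,\dots,l-1$ in turn.

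**Algorithm.** Given $\mu_*\ge0$ and an interior $z_0$, set $B_0=I$, $l=1$ and $\theta=\Lambda=0$. For $k=0,1,\dots$:

1. Stop if $t_k=0$. Otherwise compute $d_k$ from (2.2), (2.5) and (2.6).

2. Set $\alpha_k:=\min\{1,t_k^{3/4}/\|d_k\|\}$, with $\alpha_k=1$ if $d_k=0$. The trial point $\hat z_k$ is
$$\hat x_k:=x_k+\alpha_kd_k^x,\qquad \hat v_k^{(i)}:=\max\{v_k^{(i)}+\alpha_kd_k^{v,(i)},\,t_k^2\}\quad(i\in\mathcal I).$$
If it is interior, evaluate $c$, $\nabla f$ and $A$ at $\hat x_k$.

3. If $\hat z_k$ is interior and $t(\hat z_k)\le t_k/2$, *accept* it and set $z_{k+1}:=\hat z_k$. Otherwise *reject* it, set $z_{k+1}:=z_k$, and add $1$ to $\Lambda$.

4. Call the iteration *informative* if $\hat z_k$ is interior and $\|s_k\|\ge t_k^{5/4}$. Put $\omega_k:=\|B_ks_k-y_k\|/\|s_k\|$ if it is informative and $\omega_k:=0$ if not. Add $\omega_k^2$ to $\Lambda$.

5. If the iteration is informative and $y_k^Ts_k>0$, set
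$$B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$
Otherwise set $B_{k+1}:=B_k$.

6. End the run if $\Lambda>l$, if $\|B_{k+1}\|>l$, or if the iteration is informative and $y_k^Ts_k\le0$. In that case set $B_{k+1}:=I$ and $\Lambda:=0$, and increase $\theta$ by one.

7. If now $\theta=l$, end the cycle. Replace $z_{k+1}$ by the output of the safeguard started there, set $\theta:=0$, and increase $l$ by one.

All matrices $B_k$ are positive definite, so (2.2) has a unique solution. The sequence $\{t_k\}$ is nonincreasing.

## 3 Global Convergence Analysis

**Assumption 3.1** *In each call of the safeguard,*

*I. the primal iterates lie in a compact subset of $\Omega$;*

*II. the penalty parameter is bounded.*

These conditions correspond to those of [15, Theorem 3.2], without its requirements on the pairs $(s_k,y_k)$. Some condition such as II is needed for this type of line search [14].

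**Lemma 3.1** *Under Assumption 3.1, every call of the safeguard terminates.*

**Proof:** Let $\bar t>0$. An exact solution of the KKT conditions for $\bar\mu$ has $t=0$ if $\mu_*>0$, and $t\le\sqrt{\bar\mu}\le\bar t/4$ if $\mu_*=0$. So it passes the stopping test. At any other interior point, (2.2), (2.3) and $H\succeq I$ give

$$D\phi_\nu(z;d)\le-\|p_Z\|^2-\|c\|-\sum_{i\in\mathcal I}\frac{(x^{(i)}v^{(i)}-\bar\mu)^2}{x^{(i)}v^{(i)}}<0. \tag{3.1}$$

Hence each backtracking loop is finite.

Suppose that the call does not terminate. Each change raises $\nu$ by at least one, so $\nu$ is eventually constant, and $\phi_\nu$ decreases from then on. By I, every term of $\phi_\nu$ is bounded below, and therefore also above. Thus the iterates stay in a compact set of interior points.

On this set $d$ is bounded, and (2.2) and (3.1) give $\|d\|^2\le C|D\phi_\nu(z;d)|$. For all $\alpha$ below a fixed positive number, Taylor's theorem gives

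$$\phi_\nu(z+\alpha d)\le\phi_\nu(z)+\alpha D\phi_\nu(z;d)+C\alpha^2\|d\|^2.$$

The accepted step lengths are therefore bounded away from zero. It follows that $D\phi_\nu(z;d)\to0$ and $d\to0$. By (2.2), every limit point solves the KKT conditions for $\bar\mu$. Since $t$ is continuous at interior points, the stopping test is eventually met, a contradiction. □

**Theorem 3.1** *Suppose that every call of the safeguard terminates, as it does under Assumption 3.1. Then the algorithm stops at a solution of (2.1), or $t_k\to0$. In the second case every limit point $(x,v)$ with $x\in\Omega$ satisfies (2.1).*

**Proof:** Each accepted step and each completed cycle at least halves $t$. If only finitely many cycles are completed and the algorithm does not stop, then the last run is infinite. It contains at most $l$ rejections, and hence infinitely many accepted steps. The last claim follows from the definition of $t$. □

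From now on we assume that every call of the safeguard terminates and that the sequence $\{z_k\}$ is infinite.

## 4 Local Convergence

Let $z_*=(x_*,v_*)$ satisfy (2.1), with $x_*\in\Omega$. Let $\lambda_*$ be the vector with $\nabla f(x_*)+A_*\lambda_*=v_*$, and define

$$W_*:=\nabla^2_{xx}(f+\lambda_*^Tc)(x_*),\qquad \mathcal A:=\{i\in\mathcal I:x_*^{(i)}=0\}.$$

The diagonal matrix $\Sigma_*$ has entries $v_*^{(i)}/x_*^{(i)}$ on $\mathcal I\setminus\mathcal A$ and zero elsewhere. Note that $\mathcal A=\emptyset$ if $\mu_*>0$, and $\Sigma_*=0$ if $\mu_*=0$.

**Assumption 4.1**

*I. The columns of $A_*$ and the coordinate vectors with indices in $\mathcal A$ are linearly independent. Equivalently, the rows of $Z_*$ with indices in $\mathcal A$ are linearly independent.*

*II. We have $h^T(W_*+\Sigma_*)h>0$ for all nonzero $h$ in the critical cone*
$$\mathcal C:=\{h: A_*^Th=0,\ \ h^{(i)}\ge0\text{ and }v_*^{(i)}h^{(i)}=0\text{ for }i\in\mathcal A\}.$$

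This assumption is in force until the end of the proof of Corollary 6.1.

For given $\theta$, let $\Theta_*$ be diagonal, with entries $\theta$ on $\mathcal A$ and $\min\{\Sigma_*^{(ii)},\theta\}$ elsewhere. The matrix to be approximated is

$$G=G_\theta:=Z_*^T(W_*+\Theta_*)Z_*.$$

For large $\theta$ we have
$$p^TG_\theta p=(Z_*p)^T(W_*+\Sigma_*)(Z_*p)+\theta\sum_{i\in\mathcal A}\big((Z_*p)^{(i)}\big)^2.$$
By II, the first term is positive for nonzero $p$ that annihilate the second. Finsler's lemma therefore shows that **$G_\theta$ is positive definite for all large $\theta$.**

Since $R(z)=Z(x)^T(\nabla f(x)+A(x)\lambda_*-v)$ and $Z$ is locally Lipschitz,

$$R(z)=Z_*^T\big(W_*(x-x_*)-(v-v_*)\big)+O(\|z-z_*\|^2). \tag{4.1}$$

The first lemma adapts a standard error bound; compare [9].

**Lemma 4.1**

*(a) The following linear map is injective:*
$$K(h,g):=\Big(Z_*^T(W_*h-g),\ \ A_*^Th,\ \ (h^{(i)})_{i\in\mathcal A},\ \ \big((g+\Sigma_*h)^{(i)}\big)_{i\notin\mathcal A}\Big).$$

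*(b) If $z$ is interior and $\|x-x_*\|$ and $t(z)$ are small, then $\|z-z_*\|\le Ct(z)$.*

*(c) If $z$ is interior and near $z_*$, then $t(z)\le C\|z-z_*\|+\|c(x)\|^{2/3}$.*

**Proof:** We first show that the conditions

$$h\in\mathcal C,\quad Z_*^T(W_*h-g)=0,\quad (g+\Sigma_*h)^{(i)}=0\ (i\notin\mathcal A),\quad h^{(i)}g^{(i)}=0\ (i\in\mathcal A) \tag{4.2}$$

imply $(h,g)=0$. As $h$ lies in the range of $Z_*$, we have $h^TW_*h=h^Tg=-h^T\Sigma_*h$. So $h=0$ by II. Then $g$ is supported on $\mathcal A$ and $Z_*^Tg=0$, so $g=0$ by I. This proves (a).

If (b) fails, there are interior points $z_j$ with $x_j\to x_*$, $t(z_j)\to0$ and $t(z_j)=o(\|z_j-z_*\|)$. The complementarity term in $t$ gives $v_j^{(i)}\to v_*^{(i)}$ for $i\notin\mathcal A$. Then $R(z_j)\to0$ and I give $v_j\to v_*$. Let $(h,g)\ne0$ be a limit point of $(z_j-z_*)/\|z_j-z_*\|$.

Linearizing $R$, $c$ and the products $x^{(i)}v^{(i)}$ for $i\in\mathcal I\setminus\mathcal A$ yields $A_*^Th=0$ and the second and third conditions in (4.2). For $i\in\mathcal A$ we have $0<\min\{x_j^{(i)},v_j^{(i)}\}\le t(z_j)$. Thus $h^{(i)}=0$ if $v_*^{(i)}>0$, and $\min\{h^{(i)},g^{(i)}\}=0$ if $v_*^{(i)}=0$. Hence (4.2) holds, a contradiction.

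For (c), use (4.1) and consider the quotients in $t$. For $i\in\mathcal A$ the quotient is at most $Cx^{(i)}$. For the other indices the denominator is bounded away from zero and the numerator is $O(\|z-z_*\|)$. □

We call iteration $k$ *close* if $\|x_k-x_*\|$ and $t_{k-2}$ are sufficiently small. This threshold and all constants may depend on $\theta$, and on a bound for $\|B_k\|$ where one is assumed. They do not depend on $k$. We drop the index $k$ when only one iteration is involved. In a close iteration,

$$t^{6/5}\le\zeta\le t,\qquad 0\le\mu-\mu_*\le\zeta,\qquad \|z-z_*\|\le Ct,\qquad \|p_Y\|\le Ct^{3/2}. \tag{4.3}$$

The next lemma needs no bound on $B$.

**Lemma 4.2** *In a close iteration the trial point is interior, and*

$$y=Gs+O(t^{3/2}). \tag{4.4}$$

*Moreover, $(h,g):=\alpha(z+d-z_*)$ satisfies*

$$Z_*^T(W_*h-g)=(G-B)s+\alpha\zeta u+O(t^{3/2}), \tag{4.5a}$$

$$A_*^Th=O(t^{3/2}), \tag{4.5b}$$

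$$h^{(i)}=\alpha\mu/a^{(i)}+O(t^{3/2})\qquad(i\in\mathcal A), \tag{4.5c}$$

$$(g+\Sigma_*h)^{(i)}=\alpha(\mu-\mu_*)\,b^{(i)}(x)+O(t^{3/2})\qquad(i\notin\mathcal A). \tag{4.5d}$$

**Proof:** By (4.3), the indices $i\in\mathcal I$ with $x^{(i)}\le\sqrt t$ are exactly those in $\mathcal A$. Thus $1\le a^{(i)}\le C$ and $\Sigma^{(ii)}\ge\theta$ on $\mathcal A$, while $a^{(i)}=v^{(i)}$ elsewhere. It follows that $T=Z_*^T\Theta_*Z_*+O(t)$.

Step 2 gives $\|\alpha d\|\le t^{3/4}$, so $\|s\|\le Ct^{3/4}$. Hence $\alpha d^x=Z_*s+O(t^{3/2})$ and

$$Z_*^TW_*\,\alpha d^x=(G-T)s+O(t^{3/2}). \tag{4.6}$$

For $i\in\mathcal A$, equation (2.2c) gives

$$h^{(i)}=\frac{\alpha\mu-x^{(i)}\alpha d^{v,(i)}}{a^{(i)}},\qquad \hat x^{(i)}=(1-\alpha)x^{(i)}+h^{(i)}.$$

Since $x^{(i)}\le Ct$, this proves (4.5c). If $\alpha\le1/2$, then $\hat x^{(i)}\ge x^{(i)}(1/2-t^{3/4})>0$. If $\alpha>1/2$, then $\alpha\mu\ge t^{6/5}/2>Ct^{7/4}$, so again $\hat x^{(i)}>0$. The remaining bounded components are close to positive limits. Therefore $\hat z$ is interior.

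Applying (4.1) at $(\hat x,v)$ and $(x,v)$ and using (4.6) gives (4.4).

Now multiply (2.2a) by $\alpha$, and use (4.6) and $(Z-Z_*)^T\alpha d^v=O(t^{7/4})$. This yields

$$Z_*^T(W_*\,\alpha d^x-\alpha d^v)=(G-B)s-\alpha R(z)+\alpha\zeta u+O(t^{3/2}).$$

Adding $\alpha$ times (4.1) gives (4.5a). In the same way, (4.5b) follows from (2.2b) and $c=A_*^T(x-x_*)+O(t^2)$.

For $i\in\mathcal I\setminus\mathcal A$, equation (2.2c) reads
$$v^{(i)}d^{x,(i)}+x^{(i)}d^{v,(i)}+(x^{(i)}v^{(i)}-\mu_*)=\mu-\mu_*.$$
Multiplying by $\alpha$ and expanding about $z_*$ gives
$$v_*^{(i)}h^{(i)}+x_*^{(i)}g^{(i)}=\alpha(\mu-\mu_*)+O(t^{7/4}).$$
Division by $x_*^{(i)}=x^{(i)}+O(t)$ proves (4.5d) for these indices. For $i\notin\mathcal I$ its left side and $b^{(i)}$ vanish. □

**Lemma 4.3** *For each $\theta$ and $M$ there is $\bar\omega>0$ with the following property. If an iteration is close, $\|B\|\le M$ and $\omega\le\bar\omega$, then $\alpha=1$, the trial point is accepted, and*

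$$\|d\|\le Ct,\qquad \|\hat z-z_*\|\le C(\omega\|s\|+\zeta),\qquad t(\hat z)\le C(\omega+\eta)\,t. \tag{4.7}$$

**Proof:** If the iteration is informative, (4.4) gives $\|(B-G)s\|\le\omega\|s\|+Ct^{3/2}$. If it is not, then $\|(B-G)s\|\le Ct^{5/4}$. In both cases (4.3), (4.5) and Lemma 4.1(a) imply

$$\alpha\|z+d-z_*\|\le C(\omega\|s\|+\zeta).$$

Since $\|s\|\le C\alpha\|d\|$, we obtain $\alpha\|d\|\le Ct+C\bar\omega\,\alpha\|d\|$. For small $\bar\omega$ this gives $\alpha\|d\|\le Ct<t^{3/4}$, and so $\alpha=1$.

Because $v_*\ge0$, the maximum in Step 2 increases the dual error by at most $Ct^2$. This proves the second bound in (4.7).

Next, $c(\hat x)=O(t^2)$ by (2.2b), and $t^{4/3}\le\zeta=\eta t$. The third bound follows from Lemma 4.1(c). Its right side is at most $t/2$ when $\bar\omega$ and $t_{k-2}$ are small. □

## 5 R-Linear Convergence and Full Steps

We need a uniform version of the BFGS analysis of Byrd and Nocedal [5].

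**Lemma 5.1** *For each positive definite $G$ there are $\bar\epsilon,M>0$ with the following property. Let finitely or infinitely many pairs satisfy $s_j\ne0$, $\|y_j-Gs_j\|\le\epsilon_j\|s_j\|$ and $\sum_j\epsilon_j\le\bar\epsilon$. Then all $y_j^Ts_j$ are positive, all BFGS matrices generated from $I$ by these pairs have norm at most $M$, and*

$$\sum_j\frac{\|B_js_j-y_j\|^2}{\|s_j\|^2}\le M.$$

**Proof:** The substitution $(B,s,y)\mapsto(G^{-1/2}BG^{-1/2},G^{1/2}s,G^{-1/2}y)$ preserves the update. So we may take $G=I$, with a fixed positive definite initial matrix. For small $\bar\epsilon$ we then have $y_j^Ts_j>0$.

Put $\psi(B):=\operatorname{tr}B-\ln\det B$, $r_j:=s_j/\|s_j\|$ and $\kappa_j:=r_j^TB_jr_j$. The trace and determinant formulas for the update give

$$\psi(B_{j+1})=\psi(B_j)+O(\epsilon_j)-\left[\frac{\|B_jr_j-\kappa_jr_j\|^2}{\kappa_j}+\kappa_j-1-\ln\kappa_j\right],$$

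where the $O(\epsilon_j)$ term does not involve $B_j$.

The bracket is nonnegative, so $\psi(B_j)$ is uniformly bounded. Hence the eigenvalues of all $B_j$ lie in a fixed compact subset of $(0,\infty)$. The bracket is then at least a fixed positive multiple of
$$\|B_jr_j-\kappa_jr_j\|^2+(\kappa_j-1)^2=\|B_jr_j-r_j\|^2.$$
Since $\psi\ge0$, summation bounds $\sum_j\|B_jr_j-r_j\|^2$. The claim follows from the bound on $y_j-s_j$. □

**Theorem 5.1** *Suppose that $x_*$ is a limit point of $\{x_k\}$. Then there are only finitely many runs, and $z_k\to z_*$ at least R-linearly. In the last run, $\{B_k\}$ is bounded, $\sum_k\omega_k^2<\infty$, and every informative iteration performs an update. For all large $k$ we have $\alpha_k=1$ and $z_{k+1}=\hat z_k$, and (4.7) holds.*

**Proof:** Let $\tau_l$ be the value of $t$ at the start of cycle $l$, so that $\tau_l\le2^{1-l}t_0$. An accepted step moves $x$ by at most $t_k^{3/4}$ and at least halves $t$. Hence all primal iterates of the cycle lie within $3\tau_l^{3/4}$ of its first one. The cycle has at most $l(l+1)$ rejections, so

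$$\sum_{k\text{ in cycle }l}t_k^{1/4}\le(l^2+l+7)\,\tau_l^{1/4}. \tag{5.1}$$

Suppose that there are infinitely many cycles. As $x_*$ is a limit point, there is a subsequence of cycles whose primal iterates tend to $x_*$ uniformly. Fix an integer $\theta$ for which $G_\theta$ is positive definite. In each of these cycles with $l>\theta$, consider the run that uses this $\theta$.

For large $l$, all iterations of this run are close. By (4.4), its informative iterations satisfy $\|y_k-Gs_k\|\le Ct_k^{1/4}\|s_k\|$. The right side of (5.1) tends to zero, so Lemma 5.1 applies. Throughout the run, the informative pairs have $y_k^Ts_k>0$, the matrices have norm at most $M$, and $\sum\omega_k^2\le M$. Here $M$ does not depend on $l$.

By Lemma 4.3, each rejection has $\omega_k>\bar\omega$. Therefore $\Lambda\le M+M/\bar\omega^2$. For large $l$, no test in Step 6 can end the run, which is a contradiction.

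So there is a last cycle, and in it a last, infinite run. The step lengths in this run are summable, so $x_k\to x_*$. It has finitely many rejections, so $t_k=O(2^{-k})$. Lemma 4.1(b) now gives R-linear convergence of $z_k$.

The three assertions about the last run hold because Step 6 never ends it. In particular $\omega_k\to0$, and Lemma 4.3 gives the remaining claims. □

The matrix $G_\theta$ of the last run need not be positive definite. The next section uses only its symmetry.

## 6 1-Step Superlinear Convergence

Assume that $x_*$ is a limit point, and put $e_k:=\|x_k-x_*\|$. By Theorem 5.1 and the monotonicity of $\{\eta_k\}$, we have for large $k$

$$\frac{\zeta_{k+1}}{\zeta_k}\le\frac{t_{k+1}}{t_k}\le C(\omega_k+\eta_k)\to0. \tag{6.1}$$

This does not yet give a 1-step rate for $e_k$, since $t_k$ may be much larger than $e_k$. The missing ingredient is a lower bound on the error.

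**Lemma 6.1** *There is $c_0>0$ such that, for all large $k$, iteration $k$ is informative and*

$$e_{k+1}\ge c_0\zeta_k. \tag{6.2}$$

**Proof:** All indices below are large. In particular $\alpha_k=1$, and $h=x_{k+1}-x_*$ in Lemma 4.2.

*Part 1.* We claim that (6.2) holds, with a fixed $c_0$, in each of the following cases:

(i) iteration $k$ is not informative;

(ii) iteration $k-1$ or iteration $k-2$ is informative.

Suppose first that $\mathcal A\ne\emptyset$. Then $\mu_*=0$ and $\mu_k=\zeta_k\ge t_k^{6/5}$. As $a^{(i)}\le C$, equation (4.5c) gives (6.2) for every large $k$.

Now let $\mathcal A=\emptyset$. Multiply the vector equation (4.5d) by $Z_*^T$ and add (4.5a). Since $Z_k-Z_*=O(t_k)$ and $b(x_k)$ is bounded,

$$Z_*^T(W_*+\Sigma_*)h=\zeta_ku_k+(G-B_k)s_k+(\mu_k-\mu_*)Z_k^Tb(x_k)+O(t_k^{3/2}).$$

Take the inner product with $u_k$ and use (2.6):

$$Ce_{k+1}\ge\zeta_k-|u_k^T(B_k-G)s_k|-Ct_k^{3/2}. \tag{6.3}$$

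The last term is $o(\zeta_k)$. In case (i), the middle term is $O(t_k^{5/4})=o(\zeta_k)$.

In case (ii), let $j\in\{k-1,k-2\}$ be the latest informative iteration before $k$. Then $B_ks_j=y_j$ and $u_k=\pm s_j/\|s_j\|$. By (4.4),

$$\|(B_k-G)u_k\|=\frac{\|y_j-Gs_j\|}{\|s_j\|}\le Ct_j^{1/4}\le Ct_{k-2}^{1/4}.$$

The matrix $B_k-G$ is symmetric and $\|s_k\|\le Ct_k$. Hence the middle term of (6.3) is at most
$$Ct_{k-2}^{1/4}\,t_k=Ct_{k-2}^{1/20}\,\zeta_k=o(\zeta_k).$$
This proves the claim.

*Part 2.* If (6.2) holds at $k$, then iteration $k+1$ is informative. Suppose that it is not. Then $\omega_{k+1}=0$, and (4.7) gives $e_{k+2}\le C\zeta_{k+1}$. Also
$$\|x_{k+2}-x_{k+1}\|\le C\big(t_{k+1}^{5/4}+t_{k+1}^{3/2}\big)\le C\zeta_{k+1}.$$
Thus $c_0\zeta_k\le e_{k+1}\le C\zeta_{k+1}$, which contradicts (6.1).

*Part 3.* By case (i) and Part 2, an iteration that is not informative is followed by one that is. So case (ii) applies to all large $k$. This proves (6.2), and Part 2 gives the other assertion. □

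We can now state the main result with all of its hypotheses.

**Theorem 6.1** *Let $\mu_*\ge0$, and let the smoothness conditions of Section 1 hold. Suppose that every call of the safeguard terminates and that the algorithm generates an infinite sequence. Suppose also that $\{x_k\}$ has a limit point $x_*\in\Omega$ which, with multipliers $v_*$, satisfies (2.1) and Assumption 4.1.*

*Then $z_k\to z_*$. For all large $k$, the full step is accepted, the BFGS update is performed, and the iteration uses one evaluation of $c$, $\nabla f$ and $A$. Moreover, for all large $k$,*

$$\|z_{k+1}-z_*\|\le q_k\|x_k-x_*\|,\qquad \sum_kq_k^2<\infty.$$

**Proof:** Only the last assertion remains. We have $\|s_k\|\le C(e_k+e_{k+1})$ and $\omega_k\to0$. So the term with $e_{k+1}$ can be absorbed in the second bound of (4.7), which gives

$$\|z_{k+1}-z_*\|\le C(\omega_ke_k+\zeta_k).$$

By (6.1) and (6.2),

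$$\zeta_k\le C(\omega_{k-1}+\eta_{k-1})\,\zeta_{k-1}\le C(\omega_{k-1}+\eta_{k-1})\,e_k.$$

We may therefore take $q_k:=C(\omega_k+\omega_{k-1}+\eta_{k-1})$. This sequence is square summable, since $\sum\omega_k^2<\infty$ and $\eta_k=O(2^{-k/5})$. □

**Corollary 6.1** *Under the assumptions of Theorem 6.1, both $\{x_k\}$ and $\{z_k\}$ converge 1-step Q-superlinearly. There is a constant $C$, depending on the generated sequence, such that $\|z_k-z_*\|\le(C/k)^{k/2}$ for large $k$. If $\mu_*=0$, then $\mu_{k+1}/\mu_k\to0$.*

**Proof:** The first claim follows from $e_k\le\|z_k-z_*\|$, and the last from (6.1). For a large fixed $k_0$ and $Q:=\sum_{j\ge k_0}q_j^2$, the arithmetic-geometric mean inequality gives
$$\|z_k-z_*\|\le e_{k_0}\left(\frac{Q}{k-k_0}\right)^{(k-k_0)/2}.$$
This implies the stated bound. □

The dependence on $k$ matches the BFGS bounds for convex problems without constraints [13] or with linear equality constraints [11]. Unlike the constants there, ours is not explicit.

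The final result, in the spirit of [3, 17], shows that the algorithm of [15] had to be changed.

**Proposition 6.1** *There is an analytic problem with $n=2$, $m=1$, $\mathcal I=\emptyset$ and a positive definite reduced Hessian at its solution, on which the algorithm of [15] converges with full steps but not 1-step Q-superlinearly. The same is true of our algorithm if $\zeta u$ is deleted from (2.2a).*

**Proof:** Let $\sigma(\epsilon):=\sum_{j\ge0}\epsilon^{2^j}$, so that $\sigma(\epsilon)-\epsilon=\sigma(\epsilon^2)$. Let $\gamma$ be the analytic inverse of $\sigma$ near zero. For $x=(\xi,\beta)$ near $x_*=0$, put

$$c(x):=\beta-\xi^2,\qquad f(x):=\int_0^\xi\gamma(r)\,dr+\xi\,c(x),$$

with $Y=(0,1)^T$ and $Z=(1,2\xi)^T$. Then $R=\gamma(\xi)+c$, and the reduced Hessian at $x_*$ equals $1$.

Start with $B=1$, $\xi=\sigma(\epsilon)$ and $c=0$, where $\epsilon>0$ is small. The first step has $p_Z=-\epsilon$. It leads to $\xi=\sigma(\epsilon^2)$, $c=-\epsilon^2$ and $R=0$. Hence $y=s$, and the update leaves $B=1$.

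The second step has $p_Z=0$ and makes no update. It restores $c=0$ without changing $\xi$. The pattern then repeats with $\epsilon^2$ in place of $\epsilon$. Before the second step the error is $\sqrt2\,\epsilon^2(1+o(1))$, and after it the error is $\epsilon^2(1+o(1))$. Thus every other error ratio tends to $1/\sqrt2$.

It remains to check that the steps are accepted. In [15], choose the parameters $\nu_{-1}=1/4$ and $\rho=\eta=1/8$. The penalty parameter never changes, because $Y^T\nabla f=\xi$ is small. In the first step the directional derivative of the merit function is $-\epsilon^2$ and its change is $-\epsilon^2/4+O(\epsilon^3)$. Along the second step it decreases linearly. So both steps pass the Armijo test.

In our algorithm without the shift, $t$ takes the values $\epsilon$, $\epsilon^{4/3}$, $\epsilon^2$. Both steps have $\alpha=1$ and are accepted. Since $B=1$ and $\Lambda=0$ throughout, the first run never ends. □

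**Remark:** The shift gives up occasional very fast steps in return for progress at every step. By (4.3) and (6.2) we have $e_{k+1}\ge c\,e_k^{6/5}$ for some $c>0$, so the convergence is never quadratic. The exponents and the restart rules were chosen to keep the proofs short, and we make no claim about their numerical efficiency.
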